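\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\title{Positively Scale-Invariant Flatness of ReLU Neural Networks without the Basis Path Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi et al.\ \cite{Yi} measure the flatness of a ReLU network by perturbing the values of its basis paths. For $L$ layers of width $d$, unit inputs and a $1$-Lipschitz loss, their bound on this PSI-flatness at radius $\eps$ has order $2^{3L/2}Ld^{L+3}\kappa^{2L}\eps$. Here $\kappa$ is the ratio of the largest to the smallest basis path value in modulus, and $\eps$ must be too small to change any activation on the data. We prove that every network with nonzero weights has a basis in which the PSI-flatness is at most $12\sqrt{L}\,d^{L-1}\eps$, for a range of $\eps$ that does not depend on the data. In the worst case, no choice of basis improves this by more than a factor $12L$. If twice as many paths may be used, we obtain the optimal first-order bound up to an absolute constant, for all widths and depths. For the skeleton basis of Yi et al., we determine the worst case with an asymptotically exact constant. It grows like $\kappa^L$, and in wide networks no basis fixed in advance has a smaller exponent.
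\end{abstract}

\section{Introduction}
Flat minima of the training loss are often observed to generalize well \cite{Keskar}. For ReLU networks, however, flatness in weight space can be changed by rescaling hidden neurons, although the function stays the same \cite{Dinh}. Yi et al.\ \cite{Yi} therefore defined a positively scale-invariant (PSI) flatness, using the values of basis paths \cite{Meng} as coordinates.

Their main theorem bounds PSI-flatness by the size of the network and the ratio $\kappa$ between the extreme basis path values. One small path value is enough to make this bound huge. The bound also applies only while all activations on the sample stay fixed, so its range shrinks as data are added. No matching lower bound accompanies it.

The definition of PSI-flatness allows any basis, whereas the theorem uses the skeleton basis. We first settle that case (Theorem \ref{thm:skeleton}): the correct power of the ratio is $\kappa^L$, and activations may change freely. We then show that in wide networks every basis chosen before the weights suffers from the same power (Theorem \ref{thm:fixed}).

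Our main result, Theorem \ref{thm:main}, removes the ratio by adapting the basis to the weights. It also attains the optimal power of the width. The basis is built by a random walk that favors large path values, which keeps denominators large, while spreading the paths over many edges, which keeps any one denominator from being used too often. The table lists the worst-case coefficient of $\eps$ as $\eps\to0$ when all widths equal $d$.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Paths & Coefficient of $\eps$ & Source\\
\midrule
skeleton basis & $O(2^{3L/2}Ld^{L+3}\kappa^{2L})$ & \cite{Yi}\\
skeleton basis & $(1+O(d^{-1/2}))(L-1)d^{3/2}\kappa^2(1+(d-1)\kappa)^{L-2}$ & Thm.\ \ref{thm:skeleton}\\
best basis & between $d^{L-1}/\sqrt L$ and $6\sqrt L\,d^{L-1}$ & Thms.\ \ref{thm:main}, \ref{thm:lower}\\
twice as many paths & $\Theta(d^{L-1}/\sqrt L)$ & Thms.\ \ref{thm:lower}, \ref{thm:double}\\
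\bottomrule
\end{tabular}
\end{center}

\subsection{Related Work}
Other invariant notions of flatness appear in \cite{Tsuzuku,Rangamani,Kwon}. Rescaling invariance has also been used in PAC-Bayes bounds \cite{Rouchouse} and covering numbers \cite{Deng}. The closest later result is the inequality of Gonon et al.\ \cite{Gonon}. If $w$ and $w'$ have no pair of corresponding weights of opposite sign, and $\Phi(w)$ is the vector of \emph{all} path values, then
\begin{equation}\label{eq:gonon}
\|f_w(x)-f_{w'}(x)\|_1\le\max(\|x\|_\infty,1)\,\|\Phi(w)-\Phi(w')\|_1 .
\end{equation}
This already allows activations to change. In skeleton coordinates one can deduce from it an upper bound with the power $\kappa^L$, for perturbations that preserve all signs. It does not address the choice of basis.

Basis paths are constructed from the graph alone in \cite{Meng,Zhu}. Bases in which all paths have bounded coefficients, called barycentric spanners, are studied in \cite{AK,Dadi}. A barycentric spanner of the path vectors weighted by their values can be combined with \eqref{eq:gonon}, in the form \eqref{eq:l2} below. This gives a ratio-free first-order coefficient $\sqrt L\,d^{L+1}$. We have not seen that combination stated, but it is the natural benchmark. Theorem \ref{thm:main} improves it by a factor of order $d^2$.

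Several of our tools are standard. We replace layers one at a time as in \cite{NBS} and normalize incoming weights as in \cite{Gonon}. Sampling network paths by a Markov chain appears in \cite{BK}, and sampling by squared magnitude in \cite{FKV}. Theorem \ref{thm:double} is an application of the sparsification lemma of \cite{BDM}.

\section{Background}
\subsection{Basis Paths of ReLU Networks}
Let $f_w(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$, where $\sigma$ is the ReLU, $L\ge2$ and $W_l\in\mathbb R^{d_l\times d_{l-1}}$. Hidden widths are at least $2$. As in \cite{Meng}, the unperturbed weights are nonzero. The edges entering layer $l$ form the set $E_l$, of size $m_l=d_{l-1}d_l$. Unmarked norms are Euclidean for vectors and spectral for matrices. Put
\[
D=\sqrt{d_0d_L}\;d_1\cdots d_{L-1},\qquad S=\sum_{l=1}^L\frac1{m_l},\qquad N=d_0d_1\cdots d_L .
\]

There are $N$ paths from an input to an output. We identify a path $p$ with the indicator vector of its edges. Its value $v_p$ is the product of its weights. The paths span a space of dimension $r=\sum_lm_l-H$, where $H$ is the number of hidden neurons \cite{Meng}. A \emph{basis} $B$ is a set of $r$ linearly independent paths, and we write $v=(v_b)_{b\in B}$.

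Suppose $v'$ has the signs of $v$. Solving $\langle b,\theta\rangle=\log(v'_b/v_b)$ for $b\in B$ gives weights $w'_e=w_e\exp(\theta_e)$ with basis values $v'$. They are unique up to rescaling hidden neurons, so the function $f_{v'}$ is well defined.

When all hidden widths equal $d$, the \emph{skeleton} consists of $d$ paths, which we call strands. Strand $j$ visits neuron $j$ of every hidden layer, and we denote its value by $\zeta_j$. The \emph{skeleton basis} contains the strands and, for each edge $e$ off the skeleton, the path whose only non-skeleton edge is $e$. Let $v_e$ be the value of that path.

Rescale so that the skeleton weights outside $E_L$ have modulus one. A non-skeleton edge $e\notin E_L$ entering neuron $j$ then has weight $\pm v_e/\zeta_j$. The weights in $E_L$ are, up to sign, distinct coordinates of $v$. These formulas define $f_{v'}$ as long as the strand values keep their signs, even if other coordinates change sign.

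\subsection{PSI-flatness and the Existing Bound}
\begin{definition}[PSI-flatness \cite{Yi}]
For a nonnegative loss $\ell$ with empirical average $\hat\ell$, and a basis $B$, let
\[
F^B_\eps(w)=\sup_{\|v'-v\|\le\eps}\frac{\hat\ell(v')-\hat\ell(v)}{1+\hat\ell(v)} .
\]
\end{definition}
\begin{assumption}\label{as}
Inputs satisfy $\|x\|\le C$, and $|\ell(z,y)-\ell(z',y)|\le C_L\|z-z'\|$.
\end{assumption}
Yi et al.\ also bound the input of every hidden layer by $C$. For the skeleton basis, and $\eps$ below a data-dependent threshold, their Theorem 5.1 states\footnote{We take their $L$ to be the number of weight matrices, as in their definition of the network and their count of paths.}
\begin{equation}\label{eq:yi}
F^B_\eps(w)\le2CC_Ld_0d^{L-1}d_L\bigl(1+2^{(3L+4)/2}(L-1)dd_L\psi(v)\bigr)\eps ,
\end{equation}
with a factor $\psi(v)\ge(\max_b|v_b|/\min_b|v_b|)^{2L}$.

We will work with the change of the output and its slope,
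\[
\Omega^B_\eps(w)=\sup_{\|x\|\le1}\ \sup_{\|v'-v\|\le\eps}\|f_{v'}(x)-f_v(x)\|,\qquad
\Lambda^B(w)=\limsup_{\eps\downarrow0}\frac{\Omega^B_\eps(w)}{\eps}.
\]
Assumption \ref{as} gives $F^B_\eps\le CC_L\Omega^B_\eps$. Conversely, take the loss $C_L\|z-y\|$ and the one-point sample $(x,f_w(x))$. Then $w$ is a global minimum, and the supremum of $F^B_\eps$ over $\|x\|\le C$ equals $CC_L\Omega^B_\eps$. Rescaling also enforces the extra assumption of \cite{Yi}. Thus lower bounds on $\Omega$ are lower bounds on the worst-case PSI-flatness of minima.

\section{Analysis of Fixed Bases}
We begin with the sharp form of \eqref{eq:yi} in its own setting. Only the strands enter the denominator of our ratio, so it never exceeds the ratio in \eqref{eq:yi}.

\begin{theorem}\label{thm:skeleton}
Let $B$ be the skeleton basis. Put $\mu=\min_j|\zeta_j|$, $M=\max_b|v_b|$, $\kappa=M/\mu$, $\lambda=1+(d-1)\kappa$ and $P=M\kappa d\sqrt{d_0d_L}\,\lambda^{L-2}$. For $0<\eps<\mu$ and $\eta=\eps/(\mu-\eps)$,
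\begin{equation}\label{eq:skup}
\Omega^B_\eps(w)\le P\Bigl[\Bigl(1+\frac{\eta}{\sqrt{d-1}}\Bigr)^{L-1}\Bigl(1+\frac{\eta}{\sqrt{dd_L}}\Bigr)-1\Bigr].
\end{equation}
Suppose $q=\min(d_0,d,d_L)\ge3$ and put $c=1-2/q$. The network with positive weights, strand values $\mu$ and all other basis values $M\ge\mu$ satisfies
\begin{equation}\label{eq:sklow}
\Omega^B_\eps(w)\ge cP\Bigl[\Bigl(1+\frac{c\,\eps}{\mu\sqrt d}\Bigr)^{L-1}-1\Bigr],
\end{equation}
and for this network $\Omega^B_\eps(w)\to\infty$ as $\eps\uparrow\mu$.
\end{theorem}
So the range $\eps<\mu$ cannot be enlarged. Moreover, uniformly in $L$ and $\kappa$, the largest slope at ratio $\kappa$ is
\[
\bigl(1+O(q^{-1/2})\bigr)(L-1)\sqrt{d_0dd_L}\;\kappa^2\bigl(1+(d-1)\kappa\bigr)^{L-2}.
\]

\begin{proof}
We have $\|W_l\|\le a_l$, where $a_1=\kappa\sqrt{dd_0}$, $a_L=M\sqrt{dd_L}$ and $a_l=\lambda$ otherwise. The first two are bounds on Frobenius norms. The third holds because all absolute row and column sums are at most $\lambda$. Note that $\prod_la_l=P$.

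Let $\delta=v'-v$, and let $\delta_j$ be its coordinate at strand $j$. A non-skeleton weight outside $E_L$ entering neuron $j$ changes by at most $(|\delta_e|+\kappa|\delta_j|)/(\mu-\eps)$. For $l<L$, the triangle and Cauchy--Schwarz inequalities give
\[
\|W'_l-W_l\|_F\le\eta\sqrt{1+(d_{l-1}-1)\kappa^2}\le a_l\eta_l,\qquad \eta_l:=\eta/\sqrt{d-1}.
\]
Also $\|W'_L-W_L\|_F\le\eps\le a_L\eta_L$ with $\eta_L:=\eta/\sqrt{dd_L}$. Replace the layers in the order $1,\dots,L$. Step $l$ moves the output by at most $P\eta_l\prod_{k<l}(1+\eta_k)$. These terms sum to \eqref{eq:skup}.

For the lower bound, give all strands the value $z>0$ and take $x=\mathbf 1/\sqrt{d_0}$. All neurons are active. The component of the output along $\mathbf 1/\sqrt{d_L}$ is
\[
G(z)=\frac{d\,Q(z)}{\sqrt{d_0d_L}}\Bigl(1+\frac{(d-1)M}{z}\Bigr)^{L-2},
\]
where $Q(z)=z+(d_0+d_L-2)M+(d_0-1)(d_L-1)M^2/z$. Since $(d_0-1)(d_L-1)-1\ge cd_0d_L$, we have
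\[
cd_0d_LM\kappa\le Q(\mu)\le d_0d_LM\kappa,\qquad G(\mu)\ge cP .
\]
Put $\theta=\eps/(\mu\sqrt d)$ and $z=\mu/(1+\theta)$. This perturbation has norm $\sqrt d(\mu-z)\le\eps$. It gives $Q(z)-Q(\mu)\ge cd_0d_LM\kappa\theta\ge c\theta Q(\mu)$ and $1+(d-1)M/z\ge\lambda(1+c\theta)$. Hence $G(z)\ge(1+c\theta)^{L-1}G(\mu)$, which proves \eqref{eq:sklow}.

Finally, lower a single strand to $\mu-\eps$. A path that follows this strand except for its first and last edges has value $M^2/(\mu-\eps)$. All path values are positive, so the output diverges as $\eps\uparrow\mu$.
\end{proof}

A different fixed basis cannot lower the exponent of $\kappa$.

\begin{theorem}\label{thm:fixed}
Let all widths equal $d\ge2L^2$. For every basis $B$ and every $\kappa\ge3$, some network with basis values in $\{1,\kappa\}$ has
\[
\Lambda^B(w)\ge\frac{(L-1)\kappa^L-N\kappa}{d\sqrt r}.
\]
\end{theorem}
\begin{proof}
A uniformly random path contains two given edges of a path $b$ with probability $d^{-3}$ if they are consecutive, and $d^{-4}$ otherwise. Since $r\le Ld^2$, it shares two edges with some $b\in B$ with probability at most $L^2/d+L^3/(2d^2)<1$. So there is a path $p_0$ with $\langle p_0,b\rangle\in\{0,1\}$ for all $b\in B$.

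Expand each path as $p=\sum_ba_{pb}b$. Counting edges gives $\sum_ba_{pb}=1$. Let $B_+=\{b:a_{p_0b}>0\}$ and $k_p=\sum_{b\in B_+}a_{pb}$. Then
\[
L=\langle p_0,p_0\rangle=\sum_ba_{p_0b}\langle b,p_0\rangle\le k_{p_0}.
\]
Consider the positive network with basis values $\kappa$ on $B_+$ and $z$ elsewhere. At $x=\mathbf 1/\sqrt d$, its output along $\mathbf 1/\sqrt d$ is $G(z)=d^{-1}\sum_p\kappa^{k_p}z^{1-k_p}$. Thus $-G'(1)=d^{-1}\sum_p(k_p-1)\kappa^{k_p}$. The summand for $p_0$ is at least $(L-1)\kappa^L$. Every summand is at least $-\kappa$, because $y\kappa^{-y}\le1$ for $y\ge0$. Moving $z$ away from $1$ moves $v$ by at most $\sqrt r\,|z-1|$, and the claim follows.
\end{proof}

\section{Adapted Bases}
By Theorem \ref{thm:fixed}, a ratio-free bound needs a basis that depends on the weights. We choose it from the following family, which contains the skeleton basis.

\begin{definition}[Successor basis]
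Give each hidden neuron one incoming edge, its \emph{anchor}. Following anchors backward from a neuron $u$ to an input gives the \emph{trunk} of $u$. For each edge $e=(u,u')\notin E_L$, choose a \emph{successor} $s(e)$ among the edges leaving $u'$. For any edge $e=(u,u')$, let $p_e$ be the trunk of $u$ followed by $e,s(e),s(s(e)),\dots$, and let $v_e$ be its value. Put
\[
B=\{p_e:e\text{ is not an anchor}\},\qquad\mu=\min_{e\notin E_L}|v_{s(e)}| .
\]
\end{definition}
Unlike in the skeleton basis, edges entering the same neuron may have different successors.

\begin{lemma}\label{lem:chart}
The set $B$ is a basis and contains $p_e$ for every edge $e$. Suppose the anchor weights have modulus one, and let $\chi_u=\pm1$ be the product of the weights on the trunk of $u$. Then, for $e=(u,u')$,
\begin{equation}\label{eq:chart}
w_e=\chi_u\chi_{u'}\,v_e/v_{s(e)}\quad(e\notin E_L),\qquad w_e=\chi_uv_e\quad(e\in E_L).
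\end{equation}
If $\|v'-v\|<\mu$, the same formulas applied to $v'$ give a network with basis values $v'$ and unchanged anchor weights.
\end{lemma}
\begin{proof}
There are $r$ non-anchor edges. If $e$ is one of them, all other non-anchor edges of $p_e$ lie in later layers. The matrix of these paths, restricted to non-anchor edges, is therefore triangular with unit diagonal. If $e$ is an anchor, then $p_e=p_{s(e)}$. Iterating reaches a non-anchor edge, because $E_L$ contains no anchors.

Comparing the products along $p_e$ and $p_{s(e)}$ gives \eqref{eq:chart}. For $v'$, an anchor has $v'_e=v'_{s(e)}$, so its weight is unchanged. The product along any $p_e$ then telescopes to $v'_e$.
\end{proof}

As for the skeleton, we use \eqref{eq:chart} to define $f_{v'}$ for all $\|v'-v\|<\mu$. Since $p_e$ contains $e$, different edges of one layer correspond to different coordinates of $v$.

Now rescale layers $1,\dots,L-1$ in turn so that the largest incoming weight of each hidden neuron has modulus one. We call the result the \emph{normal form}. It is the same for all rescalings of $w$. Take the first incoming edge of modulus one as the anchor. A successor basis with these anchors is called \emph{adapted}. If its successors are chosen from the normal form, the resulting flatness is still positively scale-invariant.

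Let $w$ be in normal form and $B$ be adapted. Write $t_e=|v_e|$, $\delta_e=v'_e-v_e$ and $\rho=\eps/\mu<1$, where $\|v'-v\|\le\eps$. For $e\notin E_L$ we have $|w_e|\le1$, so \eqref{eq:chart} gives
\begin{equation}\label{eq:dw}
|w'_e-w_e|\le\frac{|\delta_e|+|\delta_{s(e)}|}{(1-\rho)\,t_{s(e)}},\qquad
|w'_e|\le\frac{1+\rho}{1-\rho}\le(1-\rho)^{-2}.
\end{equation}
For $e\in E_L$ we have $|w'_e-w_e|=|\delta_e|$.

The simplest choice is the \emph{greedy basis} $B^*$. It is given by the usual longest-path recursion: working backward from the outputs, let $s(e)$ maximize $t_{s(e)}$. Up to a polynomial change of radius, it is locally the flattest basis of each individual network.

\begin{theorem}\label{thm:greedy}
For every loss, sample and basis $B$, we have $F^{B^*}_\eps(w)\le F^B_{4L\sqrt r\,\eps}(w)$ whenever $4L\sqrt r\,\eps<\min_p|v_p|$.
\end{theorem}
\begin{proof}
Let $w'$ lie in the $\eps$-ball for $B^*$. The hypothesis preserves all signs and gives $\rho\le1/(4L)$, so $(1-\rho)^{-2L}\le2$. For a path $p=(e_1,\dots,e_L)$,
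\[
v_p(w')-v_p(w)=\sum_{l=1}^L\Bigl(\prod_{k<l}w'_{e_k}\Bigr)(w'_{e_l}-w_{e_l})\prod_{k>l}w_{e_k}.
\]
For $l<L$, the greedy choice gives $\prod_{k>l}|w_{e_k}|\le t_{s(e_l)}$. By \eqref{eq:dw}, every summand has modulus at most $4\eps$. Hence $w'$ lies in the ball of radius $4L\sqrt r\,\eps$ for $B$.
\end{proof}

\section{Flatness Bound Based on Adapted Bases}
The greedy basis sends all edges entering a neuron to one successor, so a single coordinate moves many weights at once. Spreading the successors gives our main theorem. For each hidden neuron, take the root mean square of the values of the paths through it, and let $\nu$ be the smallest of these numbers.

\begin{theorem}\label{thm:main}
Every network $w$ has an adapted basis $B$, depending only on its normal form, such that
\begin{equation}\label{eq:main}
\Omega^B_\eps(w)\le6D\sqrt S\,(1-\eps/\mu)^{-2L}\,\eps\qquad\text{for all }0<\eps<\mu,
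\end{equation}
and $\mu\ge\nu/(6\sqrt S\max_lm_l)$. In particular, under Assumption \ref{as} and for $\eps\le\mu/(4L)$,
\[
F^B_\eps(w)\le12\,CC_L\sqrt{d_0d_L}\;d_1\cdots d_{L-1}\Bigl(\sum_{l=1}^L\frac1{d_{l-1}d_l}\Bigr)^{1/2}\eps .
\]
When all widths equal $d$, the right side is $12\,CC_L\sqrt L\,d^{L-1}\eps$.
\end{theorem}

The coefficient in the last bound involves neither the weights nor the sample. The weights enter only through the admissible radius. For equal widths, every $\eps\le\nu/(24L^{3/2}d)$ is admissible, so the radius is governed by an average over the paths through a neuron and not by the smallest path. Since \eqref{eq:main} is uniform in the input, it also controls the change of the population loss.

To describe the basis, put $w$ in normal form. Set $\beta_u=1$ at the outputs. For $u$ in hidden layer $l$ and $e=(u,u')$, define
\begin{equation}\label{eq:beta}
\beta_u^2=\frac1{d_{l+1}}\sum_{u'}w_{(u,u')}^2\beta_{u'}^2,\qquad
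\pi_e=\frac{w_e^2\beta_{u'}^2}{d_{l+1}\beta_u^2}.
\end{equation}
Thus $\beta_u$ is the root mean square of the products of weights from $u$ to the outputs, and $\pi$ is a probability distribution on the edges leaving $u$. Call the edges of $E_2,\dots,E_{L-1}$ \emph{middle edges}. Draw their successors independently according to $\pi$. The following lemma shows that, on average, this loses nothing with depth.

\begin{lemma}\label{lem:moment}
If $e$ leaves a neuron $u$ of hidden layer $l$, then $\E\,t_e^{-2}=1/(d_{l+1}\pi_e\beta_u^2)$. If $e$ is a middle edge entering $u$, then $\E\,t_{s(e)}^{-2}=\beta_u^{-2}$.
\end{lemma}

Complete proofs of the lemma and the theorem are in Appendix \ref{app}.

\medskip\noindent\textbf{Sketch of Proof for Theorem \ref{thm:main}.}

\noindent\textbf{Step 1.} We assign the successors of first-layer edges deterministically, subject to capacities. This makes one basis work for all inputs, including those concentrated on a single coordinate.

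\noindent\textbf{Step 2.} We replace the layers one at a time and apply \eqref{eq:dw}. The change of the output is then controlled by three random quantities that depend on neither the input nor the perturbation.

\noindent\textbf{Step 3.} Lemma \ref{lem:moment} bounds their second moments by multiples of $S$. The difficulty is that one basis path can be a denominator in many layers. We show that the resulting cross terms decay geometrically with the distance between the layers.

\section{Tightness of the Bound}
We state the lower bound for any set $J$ of paths that spans the path space. Define $\Omega^J_\eps$ and $\Lambda^J$ as before, using the networks $w'$ that have the signs of $w$ and satisfy $\sum_{p\in J}(v_p(w')-v_p(w))^2\le\eps^2$. For a basis and small $\eps$, this agrees with the earlier definition.

\begin{theorem}\label{thm:lower}
If all weights equal one, then $\Omega^J_\eps(w)\ge D\eps/\sqrt{|J|}$ for every spanning set $J$.
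\end{theorem}
\begin{proof}
Multiply $W_L$ by $1+\eps/\sqrt{|J|}$. This stays in the ball and multiplies the output by the same factor. At $x=\mathbf 1/\sqrt{d_0}$, the output has norm $D$.
\end{proof}

For equal widths $r\le Ld^2$, so every basis of this network has $\Omega^B_\eps\ge d^{L-1}\eps/\sqrt L$. Hence Theorem \ref{thm:main} has the optimal power of $d$ and is within a factor $12L$ of the best possible bound. With $2r$ paths, the lower bound is attained to first order, up to an absolute constant, for every architecture.

\begin{theorem}\label{thm:double}
Every network has a spanning set $J$ with $|J|\le2r$ and $\Lambda^J(w)\le5D/\sqrt r$. Consequently,
\[
\frac{D}{\sqrt{2r}}\le\sup_w\ \min_{J\text{ spanning},\ |J|\le2r}\Lambda^J(w)\le\frac{5D}{\sqrt r}.
\]
\end{theorem}
\begin{proof}
The dual set spectral sparsification lemma of \cite{BDM} states the following. Suppose $\sum_{i=1}^Na_ia_i^\top=I_r$, $\sum_{i=1}^Nb_ib_i^\top=I_n$ and $r<k\le N$. Then there are $\alpha_i\ge0$, at most $k$ of them nonzero, such that
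\[
\sum_i\alpha_ia_ia_i^\top\succeq\bigl(1-\sqrt{r/k}\bigr)^2I_r,\qquad
\sum_i\alpha_ib_ib_i^\top\preceq\bigl(1+\sqrt{n/k}\bigr)^2I_n .
\]
Put $z_p=v_p\,p$. If $N>2r$, apply the lemma with $k=2r$. Take the $a_i$ to be the vectors $z_p$ in isotropic position within their span, and the $b_i$ to be the standard basis of $\mathbb R^N$. Then $\alpha_p\le2N/r$. Since $2(1-2^{-1/2})^{-2}<25$, the support $J$ of $\alpha$ satisfies
\begin{equation}\label{eq:frame}
\sum_p\langle z_p,\theta\rangle^2\le\frac{25N}{r}\sum_{p\in J}\langle z_p,\theta\rangle^2\qquad\text{for all }\theta .
\end{equation}
If $N\le2r$, the set of all paths satisfies \eqref{eq:frame}. In both cases $J$ spans.

Let $w'_e=w_e\exp(\theta_e)$ lie in the $\eps$-ball for $J$. Since $J$ spans, $\langle p,\theta\rangle=O(\eps)$ for all paths $p$, with constants depending on $w$ and $J$. So $v_p(w')-v_p(w)=\langle z_p,\theta\rangle+O(\eps^2)$, and \eqref{eq:frame} gives
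\[
\|\Phi(w')-\Phi(w)\|\le5\sqrt{N/r}\,\eps+O(\eps^2).
\]
Now absorb $|x_i|$ into the first-layer weights and apply \eqref{eq:gonon} to each output separately. That output changes by at most $\sum_p|x_{i(p)}|\,|v_p(w')-v_p(w)|$, where the sum is over the paths ending there and $i(p)$ is the start of $p$. For $\|x\|\le1$, Cauchy--Schwarz yields
\begin{equation}\label{eq:l2}
\|f_{w'}(x)-f_w(x)\|\le\sqrt{d_1\cdots d_{L-1}}\;\|\Phi(w')-\Phi(w)\| .
\end{equation}
Since $Nd_1\cdots d_{L-1}=D^2$, the upper bound follows. The lower bound is Theorem \ref{thm:lower}.
\end{proof}

\section{Conclusion}
The ratio of basis path values in the bound of Yi et al.\ comes from fixing the basis before the weights. In the skeleton basis its exact power is $L$, and in a suitable adapted basis it disappears. For bases of exactly $r$ paths, our upper and lower bounds still differ by a factor $O(L)$ at equal widths, and by more at very unequal widths. Closing this gap is open. Our theorems concern flatness itself. A PAC-Bayes bound built on them would also have to account for the choice of basis in its prior.

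\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app}
Throughout, $w$ is in normal form. Trunks have products of modulus one, so $t_e=|w_e|$ for $e\in E_L$ and $t_e=|w_e|\,t_{s(e)}$ otherwise. In particular, for $e\in E_l$, the number $t_e$ depends only on the successors of edges in $E_l,\dots,E_{L-1}$.

\begin{proof}[Proof of Lemma \ref{lem:moment}]
By \eqref{eq:beta}, the first claim says that $\E\,t_e^{-2}=(w_e\beta_{u'})^{-2}$ for $e=(u,u')$. This holds on $E_L$. Suppose it holds for the edges leaving a neuron $u$ of layer $l$, and let $e$ be a middle edge entering $u$. The choice $s(e)$ is independent of $t_{e'}$ for each $e'$ leaving $u$, so
\[
\E\,t_{s(e)}^{-2}=\sum_{e'\text{ leaving }u}\frac{\pi_{e'}}{d_{l+1}\pi_{e'}\beta_u^2}=\beta_u^{-2}.
\]
This is the second claim. Dividing by $w_e^2$ gives the first claim for $e$, and backward induction finishes the proof.
\end{proof}

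\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: the first layer.}
Draw the successors of the middle edges. For $u$ in layer $1$, put
\[
\tau_u^2=\frac1{d_2}\sum_{e'\text{ leaving }u}t_{e'}^2,\qquad\gamma=1+\frac{d_0}{d_2}.
\]
Give each edge $e'$ leaving $u$ the capacity $\lfloor\gamma t_{e'}^2/\tau_u^2\rfloor$. These capacities sum to at least $\gamma d_2-d_2=d_0$. We can therefore assign successors to the $d_0$ edges entering $u$, in a fixed order, without exceeding any capacity. For $e=(i,u)\in E_1$, put $\omega_e=\tau_u^2/(\gamma t_{s(e)}^2)$. Then
\begin{equation}\label{eq:cap}
\sum_{e:\,s(e)=e'}\omega_e\le1\quad\text{for every }e'\in E_2,\qquad\text{and in particular }\omega_e\le1 .
\end{equation}

\medskip\noindent\textbf{Step 2: a deterministic estimate.}
For a middle edge $e\in E_l$ entering $u$, let $y_e=\beta_u/(m_lt_{s(e)})$. For $e'\in E_3\cup\dots\cup E_L$, let $Y_{e'}$ be the sum of $y_e$ over the \emph{non-anchor} edges $e$ with $s(e)=e'$. Set $Y_{e'}=0$ on $E_1\cup E_2$. Define $A_1,A_2,A_3\ge0$ by
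\[
A_1^2=\frac{\gamma d_0}{m_1^2}\sum_{u\text{ in layer }1}\frac{\beta_u^2}{\tau_u^2},\qquad
A_2^2=\frac1{m_L}+\sum_{e\text{ middle}}y_e^2,
\]
\[
A_3^2=\sum_{b\in B}\Bigl(\sum_{e:\,p_e=b}Y_e\Bigr)^2 .
\]
We claim that, for $\rho=\eps/\mu<1$,
\begin{equation}\label{eq:det}
\Omega^B_\eps(w)\le(1-\rho)^{-2L}D\,(2A_1+A_2+A_3)\,\eps .
\end{equation}

Suppose the layers after hidden layer $l$ are unperturbed. Then the output is Lipschitz in the preactivation of a neuron $u$ of layer $l$, with constant
\[
g_u=\sqrt{d_L}\;d_{l+1}\cdots d_{L-1}\,\beta_u .
\]
For $l=L-1$, this is the norm of a column of $W_L$. For smaller $l$ it follows by induction from $\sum_{u'}|w_{(u,u')}|\beta_{u'}\le d_{l+1}\beta_u$.

Let $\|x\|\le1$. By \eqref{eq:dw}, the perturbed activation of a neuron $u$ in hidden layer $l$ satisfies
\[
|h'_u|\le(1-\rho)^{-2l}\sqrt{d_0}\;d_1\cdots d_{l-1}.
\]
At the inputs put $h'_i=x_i$. Replace the layers in the order $1,\dots,L$. For $l<L$, step $l$ moves the output by at most
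\[
\sum_{e=(u,u')\in E_l}|w'_e-w_e|\,|h'_u|\,g_{u'} .
\]
Step $L$ moves it by at most $\|W'_L-W_L\|_F$ times the norm of the last perturbed hidden layer. Insert \eqref{eq:dw} and recall that anchor weights do not change. The total movement is at most $(1-\rho)^{-2L}D(T_1+T_2+T_3)$, where
\begin{align*}
T_1&=\frac{\sqrt{d_0}}{m_1}\sum_{e=(i,u)\in E_1}\frac{|x_i|\,\beta_u}{t_{s(e)}}\bigl(|\delta_e|+|\delta_{s(e)}|\bigr),\\
T_2&=\sum_{e\text{ middle, non-anchor}}y_e|\delta_e|+\Bigl(\frac1{m_L}\sum_{e\in E_L}\delta_e^2\Bigr)^{1/2},\\
T_3&=\sum_{e\text{ middle, non-anchor}}y_e|\delta_{s(e)}|=\sum_{e}Y_e|\delta_e| .
\end{align*}
In $T_1$, write $1/t_{s(e)}=\sqrt{\gamma\omega_e}/\tau_u$. Cauchy--Schwarz and \eqref{eq:cap} give
\[
T_1\le A_1\Bigl[\Bigl(\sum_{e\in E_1}\omega_e\delta_e^2\Bigr)^{1/2}+\Bigl(\sum_{e\in E_1}\omega_e\delta_{s(e)}^2\Bigr)^{1/2}\Bigr]\le2A_1\eps ,
\]
because the edges of one layer index distinct coordinates. The non-anchor edges also index distinct coordinates, so $T_2\le A_2\eps$. Grouping the terms of $T_3$ by basis path gives $T_3\le A_3\eps$. This proves \eqref{eq:det}.

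\medskip\noindent\textbf{Step 3: second moments.}
For $u$ in layer $1$,
\[
\frac{\tau_u^2}{\beta_u^2}=\sum_{e\text{ leaving }u}\pi_e\,\frac{t_e^2}{d_2\pi_e\beta_u^2}.
\]
Convexity of $z\mapsto1/z$ and Lemma \ref{lem:moment} give $\E[\beta_u^2/\tau_u^2]\le1$. Hence
\[
\E A_1^2\le\frac{\gamma}{m_1}=\frac1{m_1}+\frac1{m_2}\le S .
\]
The lemma also gives $\E y_e^2=m_l^{-2}$ for a middle edge $e\in E_l$. So $\E A_2^2=\sum_{l\ge2}1/m_l\le S$.

We expand $A_3^2$ into squares and cross terms. Let $e$ leave a neuron $u$ of layer $l$, where $2\le l\le L-1$. Then $Y_e=n_e\beta_u/(m_lt_e)$, where $n_e$ counts the non-anchor edges with successor $e$. This count is binomial with parameters $d_{l-1}-1$ and $\pi_e$, and it is independent of $t_e$. By Lemma \ref{lem:moment},
\[
\E Y_e^2\le\frac{d_{l-1}+d_{l-1}^2\pi_e}{m_l^2\,d_{l+1}},\qquad
\sum_{e\in E_{l+1}}\E Y_e^2\le\frac1{m_l}+\frac1{m_{l+1}} .
\]
So the squares contribute at most $2S$.

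Distinct edges with the same basis path lie in different layers. Fix $2\le l<j\le L-1$, put $k=j-l$, and let $e'\in E_{j+1}$. An edge $e\in E_{l+1}$ can satisfy $p_e=p_{e'}$ only if it lies on the trunk of the starting neuron of $e'$. There is exactly one such edge, and it is not random. Write $e=e_0,e_1,\dots,e_k=e'$ for the segment from $e$ to $e'$, and let $u_i$ be the starting neuron of $e_i$. The edges $e_0,\dots,e_{k-1}$ are anchors.

The event $\mathcal A=\{p_e=p_{e'}\}$ says that $s(e_{i-1})=e_i$ for $1\le i\le k$. It has probability $\pi_{e_1}\cdots\pi_{e_k}$, and on it $t_e=t_{e'}$. The four variables $\mathbf 1_{\mathcal A}$, $n_e$, $n_{e'}$ and $t_{e'}$ are independent. Indeed, they depend on the successors of four disjoint sets of edges: anchors in $E_{l+1},\dots,E_j$, non-anchors in $E_l$, non-anchors in $E_j$, and edges in $E_{j+1},\dots,E_{L-1}$.

Since anchor weights have modulus one, \eqref{eq:beta} gives
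\[
\Pi(u_k):=\pi_{e_0}\cdots\pi_{e_{k-1}}=\frac{\beta_{u_k}^2}{\beta_{u_0}^2\,d_{l+1}\cdots d_j}.
\]
Therefore
\begin{align*}
\E[Y_eY_{e'}\mathbf 1_{\mathcal A}]
&\le\frac{\pi_{e_0}\beta_{u_0}}{d_l}\cdot\frac{\pi_{e_k}\beta_{u_k}}{d_j}\cdot
\frac{\pi_{e_1}\cdots\pi_{e_k}}{d_{j+1}\pi_{e_k}\beta_{u_k}^2}\\
&=\frac{\pi_{e'}\sqrt{\Pi(u_k)}}{d_ld_jd_{j+1}\sqrt{d_{l+1}\cdots d_j}} .
\end{align*}
The number $\Pi(u_k)$ is the probability that the walk with transitions $\pi$, started at $u_0$, follows $e_0,\dots,e_{k-1}$. Different endpoints give different trajectories, and there are $d_l$ starting points. Thus $\sum_{u_k}\Pi(u_k)\le d_l$, and so $\sum_{u_k}\sqrt{\Pi(u_k)}\le\sqrt{d_ld_j}$. Summing the last display over $e'\in E_{j+1}$ gives at most
\[
\frac1{\sqrt{m_{l+1}m_{j+1}}\,\sqrt{d_{l+2}\cdots d_{j+1}}}\le\frac{2^{-(k-1)/2}}{\sqrt{m_{l+1}m_{j+1}}},
\]
because hidden widths are at least $2$. For fixed $k$, Cauchy--Schwarz gives $\sum_l(m_{l+1}m_{l+k+1})^{-1/2}\le S$. Hence
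\[
\E A_3^2\le2S+2S\sum_{k\ge1}2^{-(k-1)/2}=(6+2\sqrt2)S<9S .
\]

Altogether $\E(2A_1+A_2+A_3)\le6\sqrt S$. Among the finitely many outcomes, take the first, in a fixed order, with $2A_1+A_2+A_3\le6\sqrt S$. It depends only on the normal form, and \eqref{eq:det} gives \eqref{eq:main}. For $\rho\le1/(4L)$, Bernoulli's inequality gives $(1-\rho)^{-2L}\le2$, which yields the bound on $F^B_\eps$.

It remains to bound $\mu$. Let $e\in E_l$ enter a hidden neuron $u$. If $e$ is a middle edge, then $\beta_u/(m_lt_{s(e)})=y_e\le A_2$. If $l=1$, then $\omega_e\le1$ gives $\beta_u/(m_1t_{s(e)})\le A_1$. In both cases $t_{s(e)}\ge\beta_u/(6\sqrt S\,m_l)$. In normal form, every product of weights from an input to $u$ has modulus at most one, so $\beta_u\ge\nu$. This gives $\mu\ge\nu/(6\sqrt S\max_lm_l)$.
\end{proof}

\end{document}
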